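# Probably Approximately Optimal Strategies without Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greiner and Orponen's PAO algorithm estimates the success probabilities of the $n$ independent experiments in an inference graph of total arc cost $C$, and returns a strategy that is optimal for the estimates. Their main theorem says that, after $2(nC/\epsilon)^2\ln(2n/\delta)$ samples, this strategy is within $\epsilon$ of optimal with probability at least $1-\delta$. This paper proves the theorem in a few lines, with no sensitivity analysis of strategies. The same lines show that $n$ times fewer samples suffice. The algorithm takes time polynomial in the size of the graph, $C/\epsilon$ and $\ln(1/\delta)$, provided its optimizing subroutine is polynomial. We also show that this proviso is needed: unless NP = RP, no polynomial-time learner competes in this way with all adaptive strategies on all and-or trees.

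## 1 Introduction

A backward-chaining reasoner can usually attack a query in many orders, and the cheapest order depends on how often each database retrieval succeeds. When these probabilities are unknown, it is natural to measure them on sample queries and plan as if the measurements were exact. Greiner and Orponen [GO91] showed that polynomially many samples make this safe. This paper gives a simpler proof of their theorem.

After describing the setting and the earlier proofs, we state the task in Section 2. Section 3 proves the main theorem. Section 4 derives the refinements and discusses running time. Appendix A proves the two textbook inequalities that we use. Appendix B proves the hardness result, on which nothing else depends.

**Framework:** An *inference graph* has an arc for each rule application and each database retrieval. A rule with several antecedents has one branch per antecedent, and we count each branch as an arc. Every arc has a positive cost. Some arcs, typically the retrievals, are *experiments*: they succeed on some queries and fail on others. A *strategy* repeatedly chooses an untried arc below a node it has reached, and may base its choice on the outcomes seen so far. It is *complete* if it finds a derivation whenever one exists.

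For example, suppose that `Reach(x)` follows from either `Bus(x)` or `Train(x)`, that each route costs 2 to check, and that the two retrievals succeed with probabilities 0.7 and 0.2. Checking `Bus` first costs $2+0.3\cdot2=2.6$ on average, while checking `Train` first costs $3.6$. Rough estimates suffice to choose correctly here. In a large graph, however, they must guide a choice among exponentially many strategies.

**Earlier proofs:** The sample bound appears for general satisficing search in [OG90], and is developed further in [GO96]. The argument outlined in [GO91] has two parts. Hoeffding's inequality shows that every estimate is close to the true probability. A sensitivity lemma then bounds the effect of these $n$ errors on the cost of a strategy. The shortest proof of that lemma known to us is the folklore one that replaces the probabilities one at a time (see Subsection 4.1).

The closest later work is by Guo, Huang, Tang and Zhang [GHTZ21, Theorem 1]. They observe that it suffices to learn the whole product distribution in variation distance, and obtain $O(n(C/\epsilon)^2\log(1/\delta))$ samples, with an unspecified constant. Their proof passes through Hellinger distance, a smoothed $\chi^2$ distance, and a Bernstein inequality for random vectors.

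We keep their viewpoint but use more elementary tools. Hoeffding's inequality for coin flips is itself a combination of two facts: Chernoff's bound on relative entropy, and Pinsker's inequality, which converts entropy into distance [Hoe63]. The original argument in effect converts each experiment's error separately, and then needs the sensitivity lemma to combine the results. We add the entropies first and convert once. Since relative entropy is additive, the sensitivity lemma disappears, and so does a factor of $n$.

## 2 The PAO Task

A *context* is a vector $x\in\{0,1\}^n$ that records which of the $n\ge1$ experiments succeed on a query. As in [GO91], the experiments are independent. We use the same letter for a vector $P=\langle p_1,\ldots,p_n\rangle$ of success probabilities and for the distribution
$$P(x)=\prod_i p_i^{x_i}(1-p_i)^{1-x_i}.$$

Let $\mathcal S$ be a finite, nonempty class of strategies. Each $\Theta\in\mathcal S$ has a cost in each context, and hence an expected cost
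$$E_P[\Theta]=\sum_x P(x)\,\mathrm{cost}(\Theta,x).$$
No arc is paid for twice. So, if $C$ is the total cost of the arcs,
$$0\le \mathrm{cost}(\Theta,x)\le C. \tag{1}$$

Let $\Theta_{opt}$ minimize $E_P$ over $\mathcal S$, and call $\Theta$ *$\epsilon$-optimal* if $E_P[\Theta]\le E_P[\Theta_{opt}]+\epsilon$. In the *PAO task* we are given the graph $G$, numbers $\epsilon>0$ and $\delta\in(0,1]$, and an oracle that supplies independent queries whose contexts follow the unknown $P$. We must return a member of $\mathcal S$ that is $\epsilon$-optimal with probability at least $1-\delta$.

**Notes:** [1] In [GO91], $\mathcal S$ consists of the complete strategies for an and-or tree. The main theorem uses only (1), so it also covers acyclic graphs, probabilistic rule arcs, and restricted classes of strategies.

[2] When discussing running time, we charge unit time for an oracle call or a retrieval. A returned strategy must be in a form that can be run on a given context in polynomial time.

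## 3 Simple Analysis of the PAO$_0$ Algorithm

Subsection 3.1 recalls relative entropy, Subsection 3.2 states the algorithm and the theorem, and Subsection 3.3 gives the proof.

### 3.1 Definitions

The *relative entropy* of $Q$ with respect to $P$ is
$$D(Q\|P)=\sum_x Q(x)\ln\frac{Q(x)}{P(x)},$$
where terms with $Q(x)=0$ are zero. For a single experiment this reads
$$D(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.$$
For product distributions, $\ln(Q(x)/P(x))$ is a sum whose $i^{th}$ term depends only on $x_i$. Taking expectations gives
$$D(Q\|P)=\sum_i D(q_i\|p_i). \tag{2}$$

### 3.2 The Algorithm and its Guarantee

The PAO$_0$ algorithm of [GO91] draws $M$ queries and performs all $n$ experiments on each. It forms the vector $\hat P=\langle\hat p_1,\ldots,\hat p_n\rangle$ of success frequencies. It then calls an *optimizer*, which returns some $\hat\Theta\in\mathcal S$ that minimizes $E_{\hat P}$.

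**Theorem 3.1** *Suppose that the experiments are independent and that (1) holds. If*
$$M\ \ge\ 2n\left(\frac C\epsilon\right)^2\ln\frac{2n}{\delta}, \tag{3}$$
*then $\hat\Theta$ is $\epsilon$-optimal with probability at least $1-\delta$. In particular, this holds for the value $M=\lceil 2(nC/\epsilon)^2\ln(2n/\delta)\rceil$ of [GO91, Equation 1].*

### 3.3 Proof

We use two classical inequalities. Appendix A proves each in a paragraph.

**Lemma 3.2 (Chernoff [Che52])** *If $\hat p$ is the success frequency in $M$ independent trials with success probability $p$, then for every $t\ge0$,*
$$Pr[\,D(\hat p\|p)>t\,]\le 2e^{-Mt}.$$

**Lemma 3.3 (Pinsker; see [CT06, Lemma 11.6.1])** *For any two distributions on a finite set,*
$$\sum_x|P(x)-Q(x)|\le\sqrt{2D(Q\|P)}.$$

**Proof of Theorem 3.1:** Put $t=\epsilon^2/(2nC^2)$. By Lemma 3.2 and (3), each $D(\hat p_i\|p_i)$ exceeds $t$ with probability at most $\delta/n$. So with probability at least $1-\delta$ none does, and then $D(\hat P\|P)\le nt$ by (2).

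Fix such a sample, and let $g(x)=\mathrm{cost}(\hat\Theta,x)-\mathrm{cost}(\Theta_{opt},x)$. We have $|g|\le C$ by (1), and $\sum_x\hat P(x)g(x)\le0$ by the choice of $\hat\Theta$. Lemma 3.3 now gives
$$E_P[\hat\Theta]-E_P[\Theta_{opt}]\ \le\ \sum_x\bigl(P(x)-\hat P(x)\bigr)g(x)\ \le\ C\sqrt{2D(\hat P\|P)}\ \le\ \epsilon. \tag{4}$$
This completes the proof. $\square$

The running time is also immediate.

**Lemma 3.4 (Efficiency)** *Let $M$ be the least integer satisfying (3), or the value of [GO91]. If the optimizer runs in polynomial time, then* PAO$_0$ *runs in time polynomial in $|G|$, $C/\epsilon$ and $\ln(1/\delta)$.*

**Proof:** The algorithm makes $M$ traversals of $G$, followed by one call to the optimizer on fractions with denominator $M$. $\square$

(When arc costs are bounded, $C=O(|G|)$, and the time is polynomial in $|G|$, $1/\epsilon$ and $1/\delta$.)

## 4 Extensions to the Analysis

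This section retains the assumptions of Theorem 3.1. It first considers other sample sizes, and then the role of the optimizer.

### 4.1 Fewer Retrievals

**Removing the factor $\ln n$:** Because the estimates $\hat p_i$ are independent, we can replace the union bound by a product.

**Theorem 4.1** *The conclusion of Theorem 3.1 also holds when*
$$M\ \ge\ 2\left(\frac C\epsilon\right)^2\left(n\ln 8+2\ln\frac1\delta\right).$$

**Proof:** Let $Y_i=\exp(MD(\hat p_i\|p_i)/2)$. By Lemma 3.2, the mean of $Y_i$ is at most $\int_0^\infty\min\{1,2/s^2\}\,ds=\sqrt8$. By independence and Markov's inequality, $\prod_iY_i\le 8^{n/2}/\delta$ with probability at least $1-\delta$. In that event (2) gives $D(\hat P\|P)\le\epsilon^2/(2C^2)$, and (4) applies. $\square$

**A separate count for each retrieval:** Suppose that $G$ is an and-or tree whose experiments are its retrievals. Let $C_i$ be the total cost of the arcs *off* the path from the root through the $i^{th}$ retrieval. Equation 2 of [GO91] gives each retrieval its own number of trials. This variant treats the retrievals unequally, so we recover it by the folklore argument mentioned in Section 1.

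**Theorem 4.2** *In this setting, the conclusion of Theorem 3.1 holds if each $\hat p_i$ is based on $m_i\ge2(nC_i/\epsilon)^2\ln(2n/\delta)$ independent trials.*

**Proof:** Run a strategy on two contexts that differ only in coordinate $i$. If it never attempts retrieval $i$, the runs coincide. Otherwise both runs pay for the whole path through that retrieval, so both costs lie in $[C-C_i,C]$. Replacing $p_i$ by $\hat p_i$ therefore changes any expected cost by at most $C_i|p_i-\hat p_i|$, whatever the other probabilities are. Making the $n$ replacements in turn, for both $\hat\Theta$ and $\Theta_{opt}$, bounds the sum in (4) by $2\sum_iC_i|p_i-\hat p_i|$.

Terms with $C_i=0$ vanish, whatever value $\hat p_i$ has. By Lemmas 3.2 and 3.3, with probability at least $1-\delta$ all the remaining indices satisfy
$$|p_i-\hat p_i|\le\sqrt{\frac{\ln(2n/\delta)}{2m_i}}\le\frac{\epsilon}{2nC_i}.\qquad\square$$

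### 4.2 Other Optimizers

**Approximate optimizers:** Suppose that $\hat\Theta$ minimizes $E_{\hat P}$ only to within an additive $\lambda$. Then $\sum_x\hat P(x)g(x)\le\lambda$, and the proofs above show that $\hat\Theta$ is $(\epsilon+\lambda)$-optimal with the same confidence. This is the guarantee used in [GO91, Subsection 4.2].

**When the optimizer can be efficient:** Consider trees in which every rule has one antecedent and only retrievals can fail. Smith [Smi89] computes an optimal strategy for such a tree from the probabilities in polynomial time, so Lemma 3.4 applies.

For general and-or trees, the efficiency claim of [GO91, Lemma 3.3] rests on a quadratic-time optimizer, cited there from a forthcoming report. Later work showed that depth-first strategies can be far from optimal for these trees [GHJM06], and [DHKS26] lists the NP-hardness of the optimization problem as open. We do not prove the efficiency claim in its unconditional form. With $\mathcal S$ the class of all complete strategies, it is false unless NP = RP.

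**Theorem 4.3** *Let $\mathcal S$ be the class of all complete strategies. Given an or-and-or tree with arc costs in $(0,1]$, a rational vector $P$, and an integer $1/\epsilon$ in unary, it is NP-hard to find an $\epsilon$-optimal strategy. Unless* NP = RP, *no algorithm performs the PAO task on all such trees in time polynomial in $|G|$, $1/\epsilon$ and $1/\delta$.*

Appendix B gives the proof.

## 5 Conclusion

This paper draws on several lines of work. The task, the algorithm and the original sample bounds are due to Greiner and Orponen [OG90, GO91, GO96]. We take from [GHTZ21] the reduction to learning a product distribution; the linear dependence on $n$ also appears there. Bounding an empirical relative entropy and then applying Pinsker's inequality is a standard technique [CT06, Can20], and [GHZ19] uses relative entropy for auctions with independent bidders. Our contribution to the main theorem is the observation that these textbook steps, in this order, are the entire proof and give the original formula divided by $n$.

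In summary, PAO$_0$ is accurate for any class of strategies with bounded costs over independent experiments. The shape of the graph matters when we come to compute the strategy, and there three levels of an and-or tree already make the problem NP-hard.

## A Proofs of the Two Classical Inequalities

Both arguments are standard.

**Proof of Lemma 3.2:** If $p\in\{0,1\}$, then $\hat p=p$ almost surely, so assume $0<p<1$. Let $q$ be the least multiple of $1/M$ in $(p,1]$ with $D(q\|p)>t$. (If there is none, then no $\hat p>p$ has $D(\hat p\|p)>t$.) For a sequence of outcomes with $j$ successes, the ratio of its probability under $q$ to its probability under $p$ is
$$\left(\frac qp\right)^j\left(\frac{1-q}{1-p}\right)^{M-j}.$$
This ratio is nondecreasing in $j$, and at $j=Mq$ it equals $e^{MD(q\|p)}>e^{Mt}$. Summing over the sequences with $j\ge Mq$ gives $Pr[\hat p\ge q]\le e^{-Mt}$. The case $\hat p<p$ is symmetric. $\square$

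**Proof of Lemma 3.3:** We may assume that $D(Q\|P)$ is finite. Let $A=\{x:Q(x)>P(x)\}$, $a=Q(A)$ and $b=P(A)$, so that $\sum_x|P(x)-Q(x)|=2(a-b)$. Jensen's inequality for $u\ln u$, applied on $A$ and on its complement, gives $D(Q\|P)\ge D(a\|b)$. Since $u(1-u)\le1/4$,
$$D(a\|b)=\int_b^a\frac{a-u}{u(1-u)}\,du\ \ge\ 2(a-b)^2.\qquad\square$$

## B Hardness of Finding an Approximately Optimal Strategy

We reduce from MAX CUT, which is NP-complete for simple unweighted graphs [GJS76]. Let $H$ be such a graph, with $k$ vertices and $m\ge1$ edges, numbered $0,\ldots,m-1$.

Each vertex $v$ receives two disjoint *blocks* of retrievals, $B_v^+$ and $B_v^-$. A context has a solution when both blocks of some vertex contain a success. That is, the tree computes
$$\bigvee_v\Bigl(\bigvee_{i\in B_v^+}x_i\ \wedge\ \bigvee_{i\in B_v^-}x_i\Bigr).$$
Successes will be rare. When everything fails, a good strategy will search just one block at each vertex, and these choices define a cut of $H$.

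**The weights:** For each *level* $z=1,\ldots,7m$, put $h_z=3(7m-z)+2$. Edge $f$ owns two sets of levels,
$$I_f^+=7f+\{1,5,6\},\qquad I_f^-=7f+\{2,3,7\}.$$
The two triples have equal sums and equal sums of squares; they form a classical Prouhet–Tarry–Escott pair. Hence any polynomial of degree at most two has the same sum over $I_f^+$ as over $I_f^-$.

For $s\in\{+,-\}$, let $J_v^s$ be the union of the sets $I_f^s$ over the edges $f$ at $v$. The block $B_v^s$ has $L=14m$ retrievals, two on each level. On level $z$, their *weights* are $h_z+1$ and $h_z-1$ if $z\in J_v^s$, and are both $h_z$ otherwise. All weights $w_i$ are positive integers, and those on each level exceed those on the next.

List the weights of a block as $a_1\ge\cdots\ge a_L$, and set
$$W=\sum_ra_r,\qquad R_v=\sum_rr\,a_r,\qquad R'_v=\sum_{r<t}r\,a_ra_t.$$
Clearly $W=2\sum_zh_z$ for every block. The other two quantities do not depend on which block of $v$ we use. To see this, note that replacing $h_z,h_z$ by $h_z+1,h_z-1$ lowers $R_v$ by $1$, and lowers $R'_v$ by $2z-1+2\sum_{y>z}h_y$. Both amounts are polynomials in $z$ of degree at most two.

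For a choice of signs $\sigma=(\sigma_v)$, let $U_\sigma=\bigcup_vB_v^{\sigma_v}$. List its weights as $u_1\ge\cdots\ge u_{kL}$, and put $\Phi(\sigma)=\sum_rr\,u_r$.

**Lemma B.1** *The signs $\sigma$ minimize $\Phi$ exactly when they define a maximum cut of $H$.*

**Proof:** Level $z$ occupies $2k$ consecutive places in the list. If $c$ of the chosen blocks have unequal weights on this level, then the first $c$ places gain 1 and the last $c$ lose 1. This lowers $\Phi$ by $c(2k-c)$. An uncut edge yields three levels with $c=2$, for a total of $12k-12$. A cut edge yields six levels with $c=1$, for a total of $12k-6$. So $\Phi(\sigma)$ is a constant minus six times the size of the cut. $\square$

**The strategies:** From now on we identify a context with its set of successful retrievals. Let $T(x)$ be the number of retrievals that a given strategy attempts in context $x$. Put
$$w(x)=\prod_{i\in x}w_i,\qquad \Omega=\sum_iw_i=2kW,\qquad K_j=\sum_{|x|=j}w(x)\,T(x).$$

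Define the complete strategy $\Theta_\sigma$ as follows. It goes through $U_\sigma$ in a fixed order of nonincreasing weight. After a success at vertex $v$, it searches the other block of $v$ in order of nonincreasing weight. If it finds a success there, it stops. Otherwise it resumes $U_\sigma$, skipping the remaining retrievals of $v$.

**Lemma B.2** *Let $\Theta$ be a complete strategy whose triple $(K_0,K_1,K_2)$ is lexicographically least. Then, in the empty context, $\Theta$ attempts exactly the retrievals of $U_\sigma$, for some $\sigma$ that minimizes $\Phi$.*

**Proof:** In a context $x$ with no solution, a complete strategy must *clear* a block at every vertex, that is, see all of that block's retrievals fail. Otherwise, making the untried retrievals succeed would create a solution that the strategy misses. For such $x$, write the number of attempts at $v$ as $L+X_v(x)$. Thus
$$X_v(x)\ge0,\qquad T(x)=kL+\sum_vX_v(x).$$
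For a strategy $\Theta_\tau$, the excess $X_v(x)$ is the rank within $B_v^{\tau_v}$ of that block's first success, or 0 if it has none.

We need one observation. Suppose that $|y|\le1$, that $y$ contains no retrieval of $v$, and that $X_v(y)=0$. Then the run on $y$ attempts one whole block of $v$, and nothing else at $v$. Let $i$ be its $r^{th}$ attempt in that block. The context $y\cup\{i\}$ has no solution. Its run makes the same first $r$ attempts at $v$ and must then clear the other block, so $X_v(y\cup\{i\})\ge r$. By the rearrangement inequality,
$$\sum_{i\text{ at }v}w_i\,X_v(y\cup\{i\})\ \ge\ R_v, \tag{5}$$
and equality requires that the run on $y$ take the block in order of nonincreasing weight.

*No successes.* We have $K_0\ge kL$, with equality for every $\Theta_\tau$. So equality holds for $\Theta$, whose run on $\emptyset$ therefore attempts exactly some $U_\sigma$.

*One success.* Inequality (5) with $y=\emptyset$ gives $K_1\ge kL\Omega+\sum_vR_v$, again with equality for every $\Theta_\tau$. So equality holds for $\Theta$. Consequently, its run on $\emptyset$ takes each chosen block in order of nonincreasing weight, and $X_v(\{j\})=0$ whenever $j$ is not at $v$.

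*Two successes that do not form a solution.* These pairs contribute to $K_2$ a fixed amount from the term $kL$, plus $\sum_v\sum_xw(x)X_v(x)$. Fix $v$ and consider the inner sum.

- The pairs with exactly one member at $v$ give at least $(\Omega-2W)R_v$. This follows from (5) with $y=\{j\}$, multiplied by $w_j$ and summed over all $j$ not at $v$.
- A pair inside $B_v^{\sigma_v}$, with ranks $r<t$ in the run on $\emptyset$, has $X_v\ge r$, because the other block must be cleared. These pairs give at least $R'_v$.
- All other pairs give at least 0.

Every $\Theta_\tau$ meets the corresponding three bounds exactly.

*Two successes that form a solution.* Such a pair consists of some $i\in B_v^{\sigma_v}$ and some $j$ in the other block of $v$. Let $\pi(i)$ be the position of $i$ among all attempts of the run on $\emptyset$. The run on $\{i\}$ reaches $i$ at that position without touching the other block, and must later clear that block. Let $j$ be its $r_i(j)^{th}$ attempt there. The runs on $\{i\}$ and $\{i,j\}$ agree until $j$ is attempted, so
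$$T(\{i,j\})\ge\pi(i)+r_i(j).$$
Multiply by $w_iw_j$ and sum. By the rearrangement inequality, these pairs contribute at least
$$W\sum_{i\in U_\sigma}w_i\,\pi(i)+W\sum_vR_v\ \ge\ W\Phi(\sigma)+W\sum_vR_v.$$
For $\Theta_\tau$ they contribute exactly $W\Phi(\tau)+W\sum_vR_v$.

Adding the last two cases, we obtain a constant $\kappa$, depending only on $H$, such that for every $\tau$,
$$\kappa+W\Phi(\sigma)\ \le\ K_2(\Theta)\ \le\ K_2(\Theta_\tau)\ =\ \kappa+W\Phi(\tau).\qquad\square$$

**Proof of Theorem 4.3:** The tree has $n=2kL$ retrievals. Set
$$\eta=\frac1{4n\Omega^3},\qquad p_i=\frac{\eta w_i}{1+\eta w_i},\qquad \epsilon=\frac{\eta^2}{10}.$$
Each retrieval costs 1. The rule arcs never fail, and they share a total cost of $\epsilon$ equally. Both $|G|$ and the integer $1/\epsilon$ are polynomial in the size of $H$.

We have $P(x)=\eta^{|x|}w(x)/N$, where $N=\prod_i(1+\eta w_i)\le e^{\eta\Omega}<2$. The expected number of retrievals is therefore $N^{-1}\sum_j\eta^jK_j$. Each $K_j$ is an integer between $0$ and $n\Omega^j$. So for $j\le2$,
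$$0\ \le\ \sum_{l>j}\eta^lK_l\ \le\ 2n(\eta\Omega)^{j+1}\ \le\ \eta^j/2.$$

Compare a strategy whose triple is not lexicographically least with one whose triple is, and let $j\le2$ be the first index where they differ. On average, the former makes at least $(\eta^j-\eta^j/2)/N\ge\eta^2/4>2\epsilon$ more retrievals. It can save at most $\epsilon$ on rule arcs, so it is not $\epsilon$-optimal. By Lemmas B.1 and B.2, running any $\epsilon$-optimal strategy on the empty context reveals a maximum cut. This proves the first claim.

Finally, suppose that some algorithm performs the PAO task in polynomial time. We simulate its oracle by drawing $x$ from $P$, which fair coins can do with exponentially small error. We use the bit string $x$ as the constant in the query, and answer retrievals by reading its bits. With $\delta=1/4$, we obtain a maximum cut with probability at least $1/2$. The size of a cut can be checked, so MAX CUT is in RP, and NP = RP. $\square$

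## References

[Can20] C. L. Canonne. A short note on learning discrete distributions. arXiv:2002.11457, 2020.

[Che52] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

[CT06] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[DHKS26] H. Diwan, L. Hellerstein, S. Khanna, and J. Song. Stochastic minimum spanning tree identification with binary weights. arXiv:2610.40844, 2026.

[GHJM06] R. Greiner, R. Hayward, M. Jankowska, and M. Molloy. Finding optimal satisficing strategies for and-or trees. *Artificial Intelligence*, 170:19–58, 2006.

[GHTZ21] C. Guo, Z. Huang, Z. G. Tang, and X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. In *Proceedings of COLT*, 2021. arXiv:1911.11936.

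[GHZ19] C. Guo, Z. Huang, and X. Zhang. Settling the sample complexity of single-parameter revenue maximization. In *Proceedings of STOC*, 2019.

[GJS76] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1:237–267, 1976.

[GO91] R. Greiner and P. Orponen. Probably approximately optimal derivation strategies. In *Proceedings of KR-91*, 1991.

[GO96] R. Greiner and P. Orponen. Probably approximately optimal satisficing strategies. *Artificial Intelligence*, 82:21–44, 1996.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[OG90] P. Orponen and R. Greiner. On the sample complexity of finding good search strategies. In *Proceedings of COLT-90*, pages 352–358, 1990.

[Smi89] D. E. Smith. Controlling backward inference. *Artificial Intelligence*, 39:145–208, 1989.
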